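# SHARP ERROR ESTIMATES FOR THE NUMERICAL APPROXIMATION OF SEMILINEAR NEUMANN CONTROL PROBLEMS IN LIPSCHITZ DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic Neumann control problem with box constraints, whose cost integrand is strongly convex in the control, is posed in an arbitrary bounded Lipschitz domain of $\mathbb R^2$ or $\mathbb R^3$. It is discretized by linear finite elements and piecewise constant controls on a polyhedron whose boundary lies within $O(h)$ of the true one and carries a consistent surface measure. At a local solution satisfying the second order sufficient condition, we determine the joint $L^2$ error of control, state and adjoint state, up to constant factors and terms of order $h$. It is an $H^{-1}$ norm of the error in the surface measure, weighted by the optimal fluxes. For quasi-uniform inscribed polygons, first order holds for all such problems and polygons if and only if the unit normal belongs to $B^{1/2}_{2,\infty}$, and convergence can be arbitrarily slow in $C^1$ domains. Weighting the boundary faces by the true surface measure restores first order in every Lipschitz domain, even on voxel meshes.

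**Key words.** Boundary control, semilinear elliptic equation, Lipschitz domain, approximation of the boundary, two-sided error estimates

**AMS subject classifications.** 49K20, 49M25, 65N15, 65N30

## 1. Introduction

Casas, Mateos and Tröltzsch [6] proved that piecewise constant approximations of a semilinear Neumann control problem converge with order $h$ in $L^2(\Gamma)$, provided that a second order condition holds and the domain is a convex polygon. They observe that a general domain has to be replaced by a polygon, so that the exact and the discrete controls live on different boundaries, and they leave this case aside. Existence theory and optimality conditions need only a Lipschitz boundary. Here we carry out the error analysis for that whole class of domains, in dimensions two and three.

The order $h$ does not always persist, and there is exactly one obstruction. Let $w_h$ be the ratio, cell by cell, of the discrete to the true surface measure, and assume that it tends weakly to 1. Let $\mathcal E_h$ be the sum of the $L^2$ errors in the control $\bar u$, the state $\bar y$ and the adjoint state $\bar\varphi$. Under the second order sufficient condition, Theorem 4.7 states that

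$$\mathcal E_h+h\ \simeq\ h+\|(w_h-1)\partial_\nu\bar y\|_{H^{-1}(\Gamma)}+\|(w_h-1)\partial_\nu\bar\varphi\|_{H^{-1}(\Gamma)}. \tag{1.1}$$

The term $h$ on the left can be dropped unless $\bar u$ is locally constant. Thus reentrant corners, the displacement of the boundary and wrong discrete normals cost at most $O(h)$. This has three consequences.

- For quasi-uniform inscribed polygons in the plane, the error is at most of order $h+|\Gamma|-|\Gamma_h|$. This is sharp if the two fluxes have no common zero. The order $h^s$, $0<s\le1$, holds for all problems and all such polygons exactly when $\nu\in B^{s/2}_{2,\infty}(\Gamma)$. In particular, first order can fail in $C^{1,\gamma}$ domains for every $\gamma<1/2$, and there is no rate at all in the class $C^1$.
- For uniformly Lipschitz inscribed polyhedra in space, first order holds in convex domains and in $C^{1,1/2}$ domains.
- A change of one number per boundary face restores first order in every Lipschitz domain. The computational domain may then be a union of pixels or voxels.

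We ask somewhat more of the data than [6] does. They are bounded in $x$, the boundary data are Lipschitz in $x$, and the strict monotonicity is uniform in $y$.

Earlier error analyses known to us use a smooth or piecewise smooth boundary. For polygons see Casas and Mateos [5], Apel, Pfefferer and Rösch [1], and Krumbiegel and Pfefferer [16]. Convex polyhedra are treated by Pfefferer and Vexler [19], and smooth domains by Hinze and Matthes [12]. With other treatments of the control, these papers reach higher orders in their more special domains. Closest to our subject is the work of Casas and Sokolowski [7], who replace a smooth convex plane domain by an inscribed polygon. For linear equations without control, Boffi and Gastaldi [4] have recently analyzed the geometric error in piecewise $C^2$ domains.

The sensitivity of Robin problems to the surface measure is known from domain perturbation theory; see Dancer and Daners [10]. Boundary layer estimates derived from the theory of Jerison and Kenig [13, 14] are used in homogenization by Kenig, Lin and Shen [15], and in the duality argument of [4]. The link between lengths of inscribed polygons and fractional smoothness of the tangent appears in Bishop [3].

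## 2. The Control Problem

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be bounded, open, connected, and locally the subgraph of a Lipschitz function. Its boundary $\Gamma$ has surface measure $\sigma$ and outer normal $\nu$. We set $\delta(x)=\operatorname{dist}(x,\Gamma)$ and $\Sigma_t=\{x\in\mathbb R^n:\delta(x)<t\}$, and fix an open ball $D\supset\bar\Omega$. For real numbers $\alpha<\beta$, the problem is

$$\text{(P)}\quad\begin{cases}\min\ J(u)=\displaystyle\int_\Omega L(x,y_u)\,dx+\int_\Gamma l(x,y_u,u)\,d\sigma,\\[1ex] u\in U^{ad}=\{u\in L^\infty(\Gamma):\alpha\le u\le\beta\},\end{cases}$$

where

$$-\Delta y_u=a(x,y_u)\ \text{ in }\Omega,\qquad \partial_\nu y_u=b(x,y_u)+u\ \text{ on }\Gamma. \tag{2.1}$$

Subscripts on the data denote partial derivatives. We make the following assumptions.

**(A1)** The functions $L,a:D\times\mathbb R\to\mathbb R$ are measurable in $x$ and $C^2$ in $y$. On each set $D\times[-M,M]$, they and their first two $y$-derivatives are bounded, and Lipschitz in $y$ uniformly in $x$. They may be taken to vanish outside $\Omega$.

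**(A2)** The functions $b:\bar D\times\mathbb R\to\mathbb R$ and $l:\bar D\times\mathbb R^2\to\mathbb R$ are $C^2$ in $y$ and in $(y,u)$, respectively. They and these derivatives are locally Lipschitz in all variables. Moreover, $l_{uu}\ge m_l>0$.

**(A3)** We have $a_y\le0$ and $b_y\le0$. For some $c_0>0$, either $a_y\le-c_0$ on $\Omega_0\times\mathbb R$, where $\Omega_0\subset\Omega$ has positive measure, or $b_y\le-c_0$ on $B_0\times\mathbb R$, where $B_0$ is a ball centered on $\Gamma$.

It is classical that (2.1) has a unique solution in $H^1(\Omega)\cap C(\bar\Omega)$, that (P) has a global solution, and that $J$ is $C^2$ on $L^\infty(\Gamma)$; see [21, Chapter 4].

Our estimates rest on one linear problem. For $G=(f,g)\in L^2(D)\times L^2(\Gamma)$, let $y=SG\in H^1(\Omega)$ solve

$$A(y,v):=\int_\Omega(\nabla y\cdot\nabla v+yv)\,dx=\int_\Omega fv\,dx+\int_\Gamma gv\,d\sigma=:G(v)\quad\forall v\in H^1(\Omega).$$

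We write

$$\|G\|=\|f\|_{L^2(D)}+\|g\|_{L^2(\Gamma)},\qquad \|G\|_*=\|f\|_{L^2(D)}+\|g\|_{L^4(\Gamma)},\qquad \|v\|_0=\|v\|_{L^2(\Omega)}+\|v\|_{L^2(\Gamma)}.$$

Solutions of equations in $\Omega$ are extended to $\mathbb R^n$ by reflection in the Lipschitz charts and a partition of unity. This extension is linear and bounded in $L^2$ and in $W^{1,p}$. It satisfies $\|v\|_{H^1(\Sigma_t)}\le C\|v\|_{H^1(\Omega\cap\Sigma_{Ct})}$. Integration along the vertical lines of the charts gives, for $v\in H^1(\mathbb R^n)$ and small $t$,

$$\|v\|_{L^2(\Sigma_t)}\le C\big(t^{1/2}\|v\|_{L^2(\Gamma)}+t\|\nabla v\|_{L^2(\mathbb R^n)}\big)\le Ct^{1/2}\|v\|_{H^1(\mathbb R^n)}. \tag{2.2}$$

LEMMA 2.1. *There are $C>0$ and $p\in(3,4]$, depending only on $\Omega$, such that $y=SG$ satisfies*

$$\|y\|^2_{H^1(\Gamma)}+\sup_{t>0}\frac1t\|y\|^2_{H^1(\Sigma_t)}+\int_\Omega\delta\,|\nabla^2y|^2dx\le C\|G\|^2, \tag{2.3}$$

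$$\|y\|_{W^{1,p}(\mathbb R^n)}\le C\|G\|_*. \tag{2.4}$$

*If $f=0$, then*

$$C^{-1}\|y\|_0\le\|g\|_{H^{-1}(\Gamma)}\le C\|y\|_{L^2(\Gamma)}. \tag{2.5}$$

*Proof.* We use three known results on bounded Lipschitz domains.

(i) Let $y\in H^1(\Omega)$ and $\Delta y\in L^2(\Omega)$. Then each of $\|y\|_{H^1(\Gamma)}$ and $\|\partial_\nu y\|_{L^2(\Gamma)}$ is bounded by a constant times the sum of the other and $\|y\|_{H^1(\Omega)}+\|\Delta y\|_{L^2(\Omega)}$. This is Nečas' theorem [17, Theorem 4.24].

(ii) Let the boundary be connected, and let $v\in H^1(\Omega)$ be harmonic with trace in $H^1(\Gamma)$. Then the nontangential maximal function $(\nabla v)^*$ satisfies

$$\|(\nabla v)^*\|^2_{L^2(\Gamma)}+\int_\Omega\delta|\nabla^2v|^2dx\le C\|v\|^2_{H^1(\Gamma)};$$

see [13, 14, 22] for the first term and [9] for the second.

(iii) For some $p\in(3,4]$, weak solutions of the Neumann problem for the Laplacian with compatible data in $W^{1,p'}(\Omega)^*$ have gradients in $L^p(\Omega)$, with the corresponding estimate [11].

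The first term of (2.3) is bounded by (i). Next split $y$ by a partition of unity. The interior piece is in $H^2$. Each other piece lives in a chart domain with connected boundary, and has an $L^2$ Laplacian and an $H^1$ trace there. It is therefore the sum of a Newtonian potential, locally of class $H^2$, and a harmonic function $v$ covered by (ii). Apply (2.2) to $y$ and to the gradient of the potential. The integral of $|\nabla v|^2$ over a layer of width $t$ is at most $Ct\|(\nabla v)^*\|^2_{L^2}$. This proves (2.3).

Since $L^2(\Omega)$ and $L^4(\Gamma)$ embed in $W^{1,p'}(\Omega)^*$, (iii) gives (2.4).

Let $f=0$. Symmetry of $A$ gives $G'(y)=\int_\Gamma g\,SG'\,d\sigma$ for every $G'$, so (2.3) yields the first inequality of (2.5). By (i), every $\chi\in H^1(\Gamma)$ is the trace of some $S(0,g')$ with $\|g'\|_{L^2(\Gamma)}\le C\|\chi\|_{H^1(\Gamma)}$. Then $\int_\Gamma g\chi\,d\sigma=\int_\Gamma g'y\,d\sigma$, which yields the second. ∎

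## 3. First and Second Order Optimality Conditions

The adjoint state $\varphi_u$ and the linearized state $z_v$ solve

$$-\Delta\varphi_u=a_y\varphi_u+L_y\ \text{ in }\Omega,\qquad \partial_\nu\varphi_u=b_y\varphi_u+l_y\ \text{ on }\Gamma,$$

$$-\Delta z_v=a_yz_v\ \text{ in }\Omega,\qquad\partial_\nu z_v=b_yz_v+v\ \text{ on }\Gamma,$$

with coefficients evaluated at $(x,y_u,u)$. We have $J'(u)v=\int_\Gamma(\varphi_u+l_u)v\,d\sigma$ and

$$J''(u)v^2=\int_\Omega(L_{yy}+\varphi_ua_{yy})z_v^2\,dx+\int_\Gamma\big[(l_{yy}+\varphi_ub_{yy})z_v^2+2l_{yu}z_vv+l_{uu}v^2\big]d\sigma. \tag{3.1}$$

A control $\bar u\in U^{ad}$ is *stationary* if $J'(\bar u)(u-\bar u)\ge0$ for all $u\in U^{ad}$. Local solutions are stationary.

For $X=(y,\varphi)\in\mathbb R^2$, let $s(x,X)$ be the unique root of $\varphi+l_u(x,y,s)=0$. By (A2), $s$ is locally Lipschitz, and it is $C^1$ in $X$. Put

$$\Psi(x,X)=\operatorname{Proj}_{[\alpha,\beta]}s(x,X),$$

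$$\mathbf f(x,X)=\big(a+y,\ a_y\varphi+L_y+\varphi\big),\qquad \mathbf g(x,X)=\big(b+\Psi,\ b_y\varphi+l_y(x,y,\Psi)\big).$$

These maps are directionally differentiable in $X$, and locally Lipschitz in $X$ uniformly in $x$. The maps $\Psi$ and $\mathbf g$ are locally Lipschitz in $x$ as well. We usually omit $x$, and let $S$ act componentwise.

THEOREM 3.1. *If $\bar u$ is stationary and $\bar X=(\bar y,\bar\varphi)=(y_{\bar u},\varphi_{\bar u})$, then*

$$\bar u=\Psi(\bar X),\qquad\bar X=S\big(\mathbf f(\bar X),\mathbf g(\bar X)\big). \tag{3.2}$$

*The control $\bar u$ and both components of $\partial_\nu\bar X=\mathbf g(\bar X)$ belong to $H^1(\Gamma)\cap C(\Gamma)$.*

*Proof.* The variational inequality holds pointwise, and $l_u$ is strictly increasing in $u$. This gives the projection formula, as in [6]. The second identity restates the state and adjoint equations. By Lemma 2.1, $\bar X$ is continuous and has its trace in $H^1(\Gamma)^2$. Lipschitz maps preserve both properties. ∎

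Set $\bar d=\bar\varphi+l_u(x,\bar y,\bar u)$. The critical cone $C_{\bar u}$ consists of those $v\in L^2(\Gamma)$ with $v\ge0$ where $\bar u=\alpha$, $v\le0$ where $\bar u=\beta$, and $v=0$ where $\bar d\ne0$. The second order sufficient condition is

$$\bar u\text{ is stationary and }J''(\bar u)v^2>0\quad\forall v\in C_{\bar u}\setminus\{0\}. \tag{3.3}$$

The first assertion below is known [8]. The second is the form in which (3.3) enters the error estimate.

THEOREM 3.2. *Under (3.3), $\bar u$ is a strict local solution in the sense of $L^2(\Gamma)$, and the only solution $Z\in H^1(\Omega)^2$ of*

$$Z=S\big(\mathbf f'(\bar X;Z),\mathbf g'(\bar X;Z)\big) \tag{3.4}$$

*is $Z=0$. Here the primes denote directional derivatives.*

*Proof.* Suppose that admissible controls $u_k=\bar u+t_kv_k$ satisfy $t_k\downarrow0$, $\|v_k\|_{L^2(\Gamma)}=1$, $v_k\rightharpoonup v$ and $J(u_k)\le J(\bar u)$. For intermediate points $\tilde u_k$,

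$$0\le J'(\bar u)v_k\le-\tfrac{t_k}2J''(\tilde u_k)v_k^2.$$

Hence $J'(\bar u)v=0$, and so $v\in C_{\bar u}$. The linearized states converge strongly in $\|\cdot\|_0$. The coefficients in (3.1) are bounded and converge in measure. Thus all terms of $J''(\tilde u_k)v_k^2$ but the last converge, and the last is lower semicontinuous. We obtain $J''(\bar u)v^2\le0$, hence $v=0$. But then $\liminf J''(\tilde u_k)v_k^2\ge m_l$, a contradiction.

Let $Z=(z,\psi)$ solve (3.4), and put $v=\Psi'(\bar X;Z)$. The derivative of the projection shows that $v$ satisfies the sign conditions of $C_{\bar u}$. It also shows that, wherever $v\ne0$,

$$s(x,\bar X)=\bar u\qquad\text{and}\qquad v=-(\psi+l_{yu}z)/l_{uu}.$$

At these points $\bar d=0$, so $v\in C_{\bar u}$. The first component of (3.4) says that $z=z_v$. The second says that

$$-\Delta\psi=a_y\psi+(L_{yy}+\bar\varphi a_{yy})z,\qquad\partial_\nu\psi=b_y\psi+(l_{yy}+\bar\varphi b_{yy})z+l_{yu}v.$$

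Testing this with $z$, and the equation of $z$ with $\psi$, we find

$$J''(\bar u)v^2=\int_\Gamma(\psi+l_{yu}z+l_{uu}v)v\,d\sigma=0.$$

So $v=0$, and then $z=\psi=0$. ∎

## 4. Approximation of (P) by Finite Elements on a Perturbed Domain

The parameter $h$ runs through a set of positive numbers accumulating at zero. All statements refer to sufficiently small $h$. Constants are independent of $h$, and $\simeq$ means that each side is bounded by a constant times the other.

Let $\mathcal T_h$ be a shape regular family of conforming simplicial meshes, $\Omega_h$ the interior of the union of the simplices, and $\Gamma_h=\partial\Omega_h$. Let $Y_h\subset C(\bar\Omega_h)$ be the space of piecewise affine functions. We assume the following.

**(H1)** There are $\kappa>0$ and $\theta\in[0,1/2]$ such that $(\Omega\setminus\Omega_h)\cup(\Omega_h\setminus\Omega)\subset\Sigma_{\kappa h}$ and

$$\operatorname{diam}T\simeq\varrho(x):=h^{1-\theta}(h+\delta(x))^\theta\qquad\text{for }x\in T\in\mathcal T_h.$$

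**(H2)** Each $v_h\in Y_h$ has an extension to $\mathbb R^n$ whose $H^1$ norm is at most $C\|v_h\|_{H^1(\Omega_h)}$.

**(H3)** Up to a null set, $\Gamma$ is partitioned into Borel cells $E_j$ of positive measure. To them correspond distinct boundary faces $F_j$ of $\mathcal T_h$ and weights $m_j$, with $\operatorname{dist}(x,F_j)\le Ch$ for $x\in E_j$ and $m_j\simeq\sigma(E_j)$.

**(H4)** The function $w_h$, equal to $m_j/\sigma(E_j)$ on $E_j$, tends to 1 weakly* in $L^\infty(\Gamma)$.

The *standard method* uses all boundary faces and $m_j=|F_j|$. The *corrected method* uses $m_j=\sigma(E_j)$. Hypothesis (H2) holds whenever the $\Omega_h$ are uniformly Lipschitz, and also for voxel meshes (§5.1).

Quasi-uniform meshes have $\theta=0$. The choice $\theta=1/2$ gives boundary concentrated meshes as in [20]. They have $O(h^{-1}|\log h|)$ simplices for $n=2$ and $O(h^{-2})$ for $n=3$.

Let $\sigma_h$ be the measure that spreads the mass $m_j$ uniformly over $F_j$. A discrete control $u_h\in U_h^{ad}$ is a vector of numbers $u_j\in[\alpha,\beta]$. We regard it as the function equal to $u_j$ on $F_j$, and also as the function equal to $u_j$ on $E_j$. Its state $y_h=y_h(u_h)\in Y_h$ is defined by

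$$\int_{\Omega_h}\nabla y_h\cdot\nabla v_h\,dx=\int_{\Omega_h}a(x,y_h)v_h\,dx+\int_{\Gamma_h}\big(b(x,y_h)+u_h\big)v_h\,d\sigma_h\quad\forall v_h\in Y_h. \tag{4.1}$$

The discrete problem is

$$(\mathrm P_h)\qquad\min_{u_h\in U_h^{ad}}J_h(u_h)=\int_{\Omega_h}L(x,y_h)\,dx+\int_{\Gamma_h}l(x,y_h,u_h)\,d\sigma_h.$$

The discrete adjoint state $\varphi_h(u_h)$ solves the analogue of (4.1) with right-hand sides $a_y\varphi_h+L_y$ and $b_y\varphi_h+l_y$, evaluated at $(x,y_h,u_h)$. Both equations are uniquely solvable, as Theorem 4.3 shows. The derivative of $J_h$ is $J_h'(u_h)v_h=\int_{\Gamma_h}(\varphi_h+l_u)v_h\,d\sigma_h$.

Since $\sigma$ has no atoms, there is a Borel map $q_h:\Gamma\to\Gamma_h$ which sends $E_j$ into $F_j$ and carries $w_h\sigma|_{E_j}$ to the uniform measure of mass $m_j$ on $F_j$. Thus

$$|q_h(x)-x|\le Ch,\qquad\int_{\Gamma_h}v\,d\sigma_h=\int_\Gamma w_h\,(v\circ q_h)\,d\sigma. \tag{4.2}$$

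Any such map will do, and it is needed only in the analysis. We compare functions by

$$d_h(v,v_h)=\|v-v_h\|_{L^2(\Omega_h)}+\|v-v_h\circ q_h\|_{L^2(\Gamma)}.$$

Below, $\Sigma$ stands for $\Sigma_{Kh}$ with a sufficiently large fixed $K$, and $T_j$ is the simplex with face $F_j$. Note that $\operatorname{diam}T_j\simeq h$.

LEMMA 4.1. *For $v\in H^1(\mathbb R^n)$,*

$$\|v-v\circ q_h\|_{L^2(\Gamma)}\le Ch^{1/2}\|\nabla v\|_{L^2(\Sigma)},\qquad\|v\circ q_h\|_{L^4(\Gamma)}\le C\|v\|_{H^1(\mathbb R^n)}. \tag{4.3}$$

*Proof.* Take a ball $B_j\supset E_j\cup T_j$ of radius $Ch$, and let $c_j$ be the mean of $v$ over the doubled ball $2B_j$. These balls have bounded overlap because the faces are distinct. For $r=2,4$, the scaled trace and Poincaré inequalities give

$$\|v-c_j\|_{L^r(E_j)}+\|v-c_j\|_{L^r(F_j)}\le Ch^{\frac{n-1}r+1-\frac n2}\|\nabla v\|_{L^2(2B_j)}.$$

Since $\sigma(E_j)\le C|F_j|$, the second term controls $\|v\circ q_h-c_j\|_{L^r(E_j)}$. The exponent of $h$ is $1/2$ for $r=2$ and is nonnegative for $r=4$. Sum the $r$-th powers, and use the trace embedding $H^1(\mathbb R^n)\subset L^4(\Gamma)$. ∎

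### 4.1. Convergence Results

Let $A_h$ be the form $A$ with $\Omega_h$ in place of $\Omega$, and put

$$G_h(v)=\int_{\Omega_h}fv\,dx+\int_\Gamma g\,(v\circ q_h)\,d\sigma.$$

Define $S_hG\in Y_h$ by $A_h(S_hG,v_h)=G_h(v_h)$ for all $v_h\in Y_h$.

THEOREM 4.2. *The functions $y=SG$ and $y_h=S_hG$ satisfy*

$$\|y-y_h\|_{H^1(\Omega_h)}\le Ch^{1/2}\|G\|, \tag{4.4}$$

$$d_h(y,y_h)\le Ch\big(\|f\|_{L^\infty(D)}+\|g\|_{L^2(\Gamma)}\big), \tag{4.5}$$

$$\|y-y_h\|_{L^\infty(\Omega_h)}\le C|\log h|^{-1/2}\|G\|_*. \tag{4.6}$$

*Proof.* In each estimate we normalize the data norm on the right to 1. Then $\|G\|\le C$.

*Step 1: interpolation.* Let $I_hy\in Y_h$ have, at each vertex $x$, the mean of $y$ over the ball $B_{\varrho(x)}(x)$ as its value. This operator reproduces affine functions. Let $B_T$ be a ball of radius $Ch_T$, where $h_T=\operatorname{diam}T$, containing $T$ and the averaging balls of its vertices. On $B_T$ we have $\varrho\simeq h_T$, so these balls have bounded overlap. The Bramble–Hilbert lemma gives, for $e_y=I_hy-y$ and $k=1,2$,

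$$\|e_y\|_{L^2(T)}+h_T\|\nabla e_y\|_{L^2(T)}\le Ch_T^k\|\nabla^ky\|_{L^2(B_T)}.$$

If the distance from $T$ to $\Gamma$ exceeds a large multiple of $h$, then $B_T\subset\Omega$ and $h_T^2\le Ch\delta$ on $B_T$. There we take $k=2$. On the other simplices $h_T\simeq h$ and $B_T\subset\Sigma$, and we take $k=1$. From (2.3) and the trace inequality on the $T_j$,

$$h^{1/2}\|e_y\|_{H^1(\Omega_h)}+\|e_y\|_{L^2(\Omega_h)}+\|e_y\circ q_h\|_{L^2(\Gamma)}\le Ch. \tag{4.7}$$

The local estimate with $k=1$ holds in $L^p$ as well, so $I_h$ is uniformly bounded in $W^{1,p}$.

*Step 2: energy estimate.* Put $R(v)=A_h(y,v)-G_h(v)$. For $v\in H^1(\mathbb R^n)$, subtract $A(y,v)-G(v)=0$ and use (H1), (2.3) and (4.3). This gives

$$|R(v)|\le Ch^{1/2}\|v\|_{H^1(\Sigma)}+\|f\|_{L^2(\Sigma)}\|v\|_{L^2(\Sigma)}. \tag{4.8}$$

The function $e=I_hy-y_h$ satisfies

$$A_h(e,v_h)=A_h(e_y,v_h)+R(v_h)\qquad\forall v_h\in Y_h. \tag{4.9}$$

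Take $v_h=e$, and apply (4.8) and (2.2) to its extension from (H2). We get $\|e\|_{H^1(\Omega_h)}\le Ch^{1/2}$, and hence (4.4).

*Step 3: duality.* Let $\|G'\|\le1$, $z=SG'$, $z_h=S_hG'$ and $e_z=I_hz-z$. By (4.9),

$$\begin{aligned}G_h'(e)=A_h(e,z_h)={}&A_h(e,z_h-I_hz)+A_h(e_y,e_z)+R(z)-G_h(e_z)\\&+A_h(y,e_z)+A_h(e_y,z).\end{aligned}$$

The first two terms and the fourth are $O(h)$ by Steps 1 and 2. So is the third, by (4.8), since $\|z\|_{H^1(\Sigma)}$ and $\|f\|_{L^2(\Sigma)}$ are $O(h^{1/2})$.

Choose a cutoff $0\le\zeta\le1$ supported in $\Omega\setminus\Sigma_{2\kappa h}$ and equal to 1 on $\Omega\setminus\Sigma_{3\kappa h}$, with $|\nabla\zeta|\le C/h$. Then $\zeta e_z$ is a test function for the equation of $y$, and

$$A_h(y,\zeta e_z)=\int_\Omega f\zeta e_z\,dx=O(h).$$

Moreover,

$$|A_h(y,(1-\zeta)e_z)|\le C\|y\|_{H^1(\Sigma)}\big(\|e_z\|_{H^1(\Omega_h)}+h^{-1}\|e_z\|_{L^2(\Omega_h\cap\Sigma_{3\kappa h})}\big)\le Ch,$$

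because the last norm is $O(h^{3/2})$ by the local estimate with $k=1$. This argument uses only the $L^2$ norms of the data, so it also bounds $A_h(e_y,z)$. Taking the supremum over $G'$ gives

$$\|e\|_{L^2(\Omega_h)}+\|e\circ q_h\|_{L^2(\Gamma)}\le Ch.$$

Finally, $\|y-y\circ q_h\|_{L^2(\Gamma)}\le Ch$ by (4.3) and (2.3). Together with (4.7), this proves (4.5).

*Step 4: uniform estimate.* By (2.4), $y$ is Hölder continuous, so $\|e_y\|_{L^\infty(\Omega_h)}$ is bounded by a constant times a positive power of $h$. If $n=2$, an inverse inequality and (H2) give $\|e\|_{L^\infty}\le Ch^{-1/3}\|e\|_{L^6}\le Ch^{1/6}$.

If $n=3$, the same argument gives only boundedness, and we localize. Let $\mu=1-3/p\in(0,1/4]$. Fix a vertex $x_0$, center all balls at $x_0$, and put $\rho=\varrho(x_0)$, so that $h\le\rho\le Ch^{1/2}$. Since $\varrho(x)\le\rho+h^{1-\theta}|x-x_0|^\theta$, there is $C_0$ such that, for $r\ge C_0\rho$, every simplex meeting $B_{4r}$ has diameter at most $r/2$. Hardy's inequality for the extension of $e$ gives

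$$\int_{\Omega_h}\Big(|\nabla e|^2+\frac{e^2}{|x-x_0|^2}\Big)dx\le Ch.$$

Let $k=\lfloor\frac\mu4\log_4(1/h)\rfloor$. One of the disjoint shells $B_{4r}\setminus B_r$, with $r=4^iC_0\rho$ and $0\le i<k$, contributes at most $Ch/k$ to this integral. Fix that $r$. It is less than 1 for small $h$.

Take a cutoff $0\le\zeta\le1$ equal to 1 on $B_{2r}$ and to 0 outside $B_{3r}$, with $|\nabla\zeta|\le1/r$. Let $v\in Y_h$ be the nodal interpolant of $\zeta e$. On each simplex not contained in the shell, either $v=e$ or $v=0$. On the others,

$$\|v\|_{H^1(T)}\le C\big(\|\nabla e\|_{L^2(T)}+r^{-1}\|e\|_{L^2(T)}\big).$$

Consequently

$$\|v\|^2_{H^1(\Omega_h)}\le A_h(e,v)+Ch/k=A_h(I_hy,v)-G_h(v)+Ch/k.$$

The support of $v$ lies in $B_{4r}$, and that of $v\circ q_h$ has measure $O(r^2)$. Hölder's inequality, the $L^6$ embedding and (4.3) give $|G_h(v)|\le Cr\|v\|_{H^1(\Omega_h)}$. The $W^{1,p}$ bound for $I_hy$ gives $|A_h(I_hy,v)|\le Cr^{1/2+\mu}\|v\|_{H^1(\Omega_h)}$. Therefore

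$$|e(x_0)|=|v(x_0)|\le C\rho^{-1/2}\|v\|_{L^6(\Omega_h)}\le C\rho^{-1/2}\big(r^{1/2+\mu}+(h/k)^{1/2}\big)\le C\big(4^k\rho^\mu+k^{-1/2}\big).$$

As $4^k\rho^\mu\le Ch^{\mu/4}$, (4.6) follows. ∎

THEOREM 4.3. *The discrete state and adjoint equations are uniquely solvable. If $u_h\in U_h^{ad}$ and $w_hu_h\to u$ weakly\* in $L^\infty(\Gamma)$, then $u\in U^{ad}$ and*

$$\|y_h(u_h)-y_u\|_{L^\infty(\Omega_h)}\to0.$$

*If also $u_h\to u$ in $L^2(\Gamma)$, then $\|\varphi_h(u_h)-\varphi_u\|_{L^\infty(\Omega_h)}\to0$.*

*Proof.* Let $Q_h(v)$ be $\int_{\Omega_0\cap\Omega_h}v^2dx$ or $\int_{B_0}v^2d\sigma_h$, according to the alternative in (A3). We claim that

$$\|v_h\|^2_{H^1(\Omega_h)}\le C\big(\|\nabla v_h\|^2_{L^2(\Omega_h)}+Q_h(v_h)\big)\qquad\forall v_h\in Y_h. \tag{4.10}$$

Otherwise, along a sequence $h\to0$, there are $v_h$ of norm 1 for which the bracket tends to zero. A subsequence of their extensions converges weakly in $H^1(\mathbb R^n)$ and strongly in $L^2(D)$ and $L^2(\Gamma)$. The limit is constant in $\Omega$. The constant is zero because $Q_h(v_h)\to0$; in the second alternative use (4.2) and (4.3). Hence $\|v_h\|_{H^1(\Omega_h)}\to0$, a contradiction. Strong monotonicity now gives unique solvability.

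The inequalities $\alpha w_h\le w_hu_h\le\beta w_h$ show that $u\in U^{ad}$. Take $M>\|y_u\|_{L^\infty(D)}$, and for $|y|>M$ replace $a$ and $b$ by their tangent lines at $\pm M$. The modified functions $a^M,b^M$ satisfy (A3) and grow at most linearly. By (4.10), the corresponding discrete states $y_h^M$ are bounded in $H^1(\Omega_h)$. By (4.2), $y_h^M=S_hG^h$, where

$$G^h=\Big(\big(a^M(x,y_h^M)+y_h^M\big)1_{\Omega_h},\ \ w_h\big(b^M(q_h,y_h^M\circ q_h)+u_h\big)\Big).$$

By (4.3), $\|G^h\|_*\le C$. By (2.4), a subsequence of $SG^h$ converges uniformly on $\bar D$ to some $y$. By (4.6), $\|y_h^M-y\|_{L^\infty(\Omega_h)}\to0$. Hypothesis (H4) now shows that

$$G^h\rightharpoonup\big(a^M(x,y)+y,\ b^M(x,y)+u\big)\quad\text{in }L^2(\Omega)\times L^2(\Gamma).$$

Thus $y$ solves the modified state equation, whose only solution is $y_u$. The whole family therefore converges. For small $h$ we have $|y_h^M|<M$, and so $y_h^M=y_h(u_h)$.

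The adjoint equations are linear, with coefficients now known to be bounded. The same argument applies to them without truncation, since $l_y(q_h,y_h\circ q_h,u_h)\to l_y(x,y_u,u)$ in $L^2(\Gamma)$. ∎

For a stationary point $\bar u_h$ of $(\mathrm P_h)$, with values $\bar u_j$, write $\bar X_h=(\bar y_h,\bar\varphi_h)$ for its state and adjoint state. The following device comes from [6].

LEMMA 4.4. *There are points $\xi_j\in F_j$ such that $\bar u_j=\Psi(\xi_j,\bar X_h(\xi_j))$.*

*Proof.* Stationarity means that $\bar u_j$ is the projection onto $[\alpha,\beta]$ of the zero $s_j$ of the increasing function

$$t\mapsto\int_{F_j}\big(\bar\varphi_h+l_u(x,\bar y_h,t)\big)\,d\sigma_h.$$

For $t=s_j$ the integrand is continuous and has mean zero, so it vanishes at some $\xi_j\in F_j$. ∎

THEOREM 4.5. *Every strict local solution of (P) in the sense of $L^2(\Gamma)$ is the $L^2(\Gamma)$ limit of local solutions of $(\mathrm P_h)$. Every sequence of global solutions of $(\mathrm P_h)$, with $h\to0$, has a subsequence converging in $L^2(\Gamma)$ to a global solution of (P). Whenever stationary points $\bar u_h$ converge to $\bar u$ in $L^2(\Gamma)$,*

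$$\|\bar u-\bar u_h\|_{L^\infty(\Gamma)}+\|\bar X-\bar X_h\|_{L^\infty(\Omega_h)}\to0. \tag{4.11}$$

*Proof.* If $w_hu_h\to u$ weakly\*, then $w_h(u_h-u)\to0$ weakly\*. Theorem 4.3 and the strong convexity of $l$ give

$$J_h(u_h)\ge J(u)+\frac{m_l}2\int_\Gamma w_h(u_h-u)^2d\sigma+o(1). \tag{4.12}$$

Let $\bar u$ be the only minimizer of $J$ among admissible controls with $\|u-\bar u\|_{L^2(\Gamma)}\le\varepsilon$. It is continuous, so its cell averages $\Pi_h\bar u$ converge to it uniformly, and $J_h(\Pi_h\bar u)\to J(\bar u)$. Let $u_h$ minimize $J_h$ over $U_h^{ad}$ under the extra constraint $\int_\Gamma w_h(u_h-\bar u)^2d\sigma\le\varepsilon^2$.

Every weak\* cluster point $u$ of $w_hu_h$ satisfies $\|u-\bar u\|_{L^2(\Gamma)}\le\varepsilon$, by convexity of the square. Since $J_h(u_h)\le J_h(\Pi_h\bar u)$, (4.12) yields $u=\bar u$ and $u_h\to\bar u$ in $L^2(\Gamma)$. The extra constraint is then inactive, so $u_h$ is a local solution. The assertion on global solutions follows in the same way, without the extra constraint.

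In (4.11), the convergence of $\bar X_h$ is Theorem 4.3. By Lemma 4.4, $\bar u_h$ then converges uniformly to $\Psi(\bar X)$, which must equal $\bar u$. ∎

### 4.2. Error Estimates

From now on $\bar u$ satisfies (3.3), and $\bar u_h$ are any stationary points of $(\mathrm P_h)$ converging to $\bar u$ in $L^2(\Gamma)$. They exist by Theorems 3.2 and 4.5. Define

$$\mathcal E_h=\|\bar u-\bar u_h\|_{L^2(\Gamma)}+d_h(\bar y,\bar y_h)+d_h(\bar\varphi,\bar\varphi_h),$$

$$\eta_h=\|(w_h-1)\partial_\nu\bar y\|_{H^{-1}(\Gamma)}+\|(w_h-1)\partial_\nu\bar\varphi\|_{H^{-1}(\Gamma)}.$$

We first show that, up to $O(h)$, the scheme solves the optimality system on the exact domain, but with the surface measure $w_h\sigma$.

LEMMA 4.6. *There are functions $X^h$, bounded in $W^{1,p}(\mathbb R^n)^2$, such that*

$$d_h(X^h,\bar X_h)+\|\bar u_h-\Psi(X^h)\|_{L^2(\Gamma)}\le Ch, \tag{4.13}$$

$$\big\|X^h-S\big(\mathbf f(X^h),w_h\mathbf g(X^h)\big)\big\|_{H^1(\Omega)}\le Ch. \tag{4.14}$$

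*Proof.* Let $\mathbf g^h$ be the pair $(b+u,\ b_y\varphi+l_y)$ evaluated at $(q_h,\bar X_h\circ q_h,\bar u_h)$. By (4.2),

$$\bar X_h=S_hG^h,\qquad G^h=\big(\mathbf f(\bar X_h)1_{\Omega_h},\ w_h\mathbf g^h\big).$$

These data are uniformly bounded by (4.11). Put $X^h=SG^h$. The $W^{1,p}$ bound follows from (2.4), and $d_h(X^h,\bar X_h)\le Ch$ follows from (4.5). By (2.3) and (4.4),

$$\|\nabla\bar X_h\|_{L^2(\Omega_h\cap\Sigma)}\le Ch^{1/2}.$$

For $x\in E_j$, Lemma 4.4 gives

$$|\bar u_j-\Psi(x,X^h(x))|\le C\Big(h+h\,\big|\nabla\bar X_h|_{T_j}\big|+|\bar X_h(q_h(x))-X^h(x)|\Big).$$

Since $\sigma(E_j)\le Ch^{-1}|T_j|$, the squared $L^2(\Gamma)$ norm of the middle term is at most $Ch\|\nabla\bar X_h\|^2_{L^2(\Omega_h\cap\Sigma)}\le Ch^2$. This completes (4.13).

By Lipschitz continuity,

$$\|\mathbf g^h-\mathbf g(X^h)\|_{L^2(\Gamma)}+\|\mathbf f(\bar X_h)-\mathbf f(X^h)\|_{L^2(\Omega_h)}\le Ch.$$

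On the rest of $\Omega$, (2.2) gives

$$\int_{\Omega\setminus\Omega_h}|\mathbf f(X^h)|\,|v|\,dx\le Ch^{1/2}\|v\|_{L^2(\Omega\cap\Sigma)}\le Ch\|v\|_{H^1(\Omega)}.$$

These two bounds imply (4.14). ∎

We can now prove the main result.

THEOREM 4.7. *Assume (A1)–(A3), (H1)–(H4) and (3.3). Let $\bar u_h$ be stationary points of $(\mathrm P_h)$ converging to $\bar u$ in $L^2(\Gamma)$. Then*

$$\mathcal E_h\le C(h+\eta_h)\qquad\text{and}\qquad\eta_h\le C(h+\mathcal E_h). \tag{4.15}$$

*If $\bar u$ is not locally constant on $\Gamma$, then also $\|\bar u-\bar u_h\|_{L^2(\Gamma)}\ge ch$ with $c>0$, and hence $\mathcal E_h\simeq h+\eta_h$.*

*Proof.* Let $t_h=\|X^h-\bar X\|_0$. By (4.13) and (3.2), $\mathcal E_h\le C(t_h+h)$. Conversely $t_h\le C(\mathcal E_h+h)$, where the norm over $\Omega\setminus\Omega_h$ is estimated by the first inequality of (2.2). Hence it suffices to prove (4.15) with $t_h$ in place of $\mathcal E_h$. Also, $t_h\to0$ by (4.11).

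Subtracting (3.2) from (4.14) gives

$$X^h-\bar X=SH^h+S\big(0,(w_h-1)\partial_\nu\bar X\big)+r_h,\qquad\|r_h\|_0\le Ch, \tag{4.16}$$

where

$$H^h=\big((\mathbf f(X^h)-\mathbf f(\bar X))1_\Omega,\ \ w_h(\mathbf g(X^h)-\mathbf g(\bar X))\big),\qquad\|H^h\|\le Ct_h.$$

By (2.5), the $\|\cdot\|_0$ norm of the middle term on the right of (4.16) is comparable to $\eta_h$. Thus $\eta_h\le C(t_h+h)$.

Suppose that the other inequality fails. Then $(h+\eta_h)/t_h\to0$ along a sequence. Put $Z_h=(X^h-\bar X)/t_h$. By (4.16),

$$\|Z_h-S(H^h/t_h)\|_0\to0.$$

The functions $S(H^h/t_h)$ are bounded in $H^1(\Omega)^2$. Along a subsequence they converge weakly there, and strongly in $\|\cdot\|_0$, to some $Z$. So $Z_h\to Z$ in $\|\cdot\|_0$, and $\|Z\|_0=1$. We may assume that the convergence also holds almost everywhere in $\Omega$ and on $\Gamma$, with square integrable majorants.

The $X^h$ are uniformly bounded, and $\mathbf g$ is locally Lipschitz and directionally differentiable. Dominated convergence therefore gives

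$$\frac{\mathbf g(\bar X+t_hZ_h)-\mathbf g(\bar X)}{t_h}\to\mathbf g'(\bar X;Z)\quad\text{strongly in }L^2(\Gamma)^2,$$

and likewise for $\mathbf f$ in $L^2(\Omega)^2$. By (H4), $H^h/t_h$ converges weakly to $(\mathbf f'(\bar X;Z),\mathbf g'(\bar X;Z))$. So $Z$ is a nonzero solution of (3.4), contrary to Theorem 3.2.

For the last assertion, work in a chart in which $\nabla\bar u\ne0$ on a set of positive measure. By (H3), $\bar u_h$ takes at most $N_0$ values on any ball of radius $h$ in $\mathbb R^{n-1}$, with $N_0$ independent of $h$. Consider an affine function with gradient $\xi$ on such a ball. If $c=c(N_0)$ is small, it stays at distance at least $c|\xi|h$ from $N_0$ given numbers on half of the ball.

Since $\bar u\in H^1$, for almost every $x$ the mean square deviation of $\bar u$ from its first order Taylor polynomial on $B_h(x)$ is $o(h^2)$. Hence

$$\liminf_{h\to0}\frac1{h^2|B_h|}\int_{B_h(x)}|\bar u-\bar u_h|^2\ge c|\nabla\bar u(x)|^2\quad\text{for almost every }x.$$

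Integrate in $x$, and apply Fatou's lemma and Fubini's theorem. ∎

The lower bound in (4.15) concerns the joint error, since active constraints can hide a perturbation from the control. In the next example the control alone exhibits the full error.

EXAMPLE 4.8. Consider

$$\text{(E)}\qquad\min_{u\in U^{ad}}\int_\Gamma\big(\tfrac12u^2-y_u\big)d\sigma,\qquad-\Delta y_u+y_u=0\ \text{ in }\Omega,\qquad\partial_\nu y_u=u\ \text{ on }\Gamma,$$

with bounds such that $\alpha<S(0,1)<\beta$ on $\Gamma$. The problem and its discretizations are strictly convex, (3.3) holds, and $\bar u=S(0,1)|_\Gamma$.

The second component of $X^h$ is $-S(0,w_h)$. It tends uniformly to $-S(0,1)$ by (H4) and (2.4). So $\Psi(X^h)=S(0,w_h)$ on $\Gamma$ for small $h$, and (4.13) and (2.5) give

$$\|\bar u-\bar u_h\|_{L^2(\Gamma)}+h\ \simeq\ \|w_h-1\|_{H^{-1}(\Gamma)}+h. \tag{4.17}$$

## 5. Applications and Counterexamples

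We keep (A1)–(A3) and the conventions of §4.2 on $\bar u$ and $\bar u_h$.

### 5.1. The corrected method

THEOREM 5.1. *Under (H1)–(H3), the corrected method satisfies $\mathcal E_h\le Ch$. In every bounded Lipschitz domain of $\mathbb R^2$ or $\mathbb R^3$, these hypotheses hold for the following construction. Take the cubes of a Cartesian grid of width $h$ that meet $\Omega$, with their Kuhn triangulation. Assign each point of $\Gamma$ to a nearest boundary face, and discard the cells of measure zero.*

*Proof.* Here $w_h=1$, so (H4) holds and $\eta_h=0$. The estimate follows from Theorem 4.7.

For the construction, (H1) holds with $\theta=0$. The interior and exterior cone conditions show that each point of $\Gamma$ is within $Ch$ of $\Gamma_h$. This gives (H3).

To verify (H2), let $v_h\in Y_h$, and let $v$ be the extension of $v_h|_\Omega$ by reflection. Define $I_hv$ on the triangulated grid of all of $\mathbb R^n$. Each vertex $x$ of $\mathcal T_h$ is joined to a simplex $T\subset\Omega$ by a path in $\bar\Omega_h$ of length at most $Ch$: go within a cube to a point of $\Omega$, and then along an interior cone. Compare both $v_h(x)$ and $I_hv(x)$ with the mean of $v_h=v$ over $T$. An inverse inequality along the path and Poincaré's inequality give

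$$h^{n-2}|v_h(x)-I_hv(x)|^2\le C\big(\|\nabla v_h\|^2_{L^2(\Omega_h\cap B_{Ch}(x))}+\|\nabla v\|^2_{L^2(B_{Ch}(x))}\big).$$

Now change the nodal values of $I_hv$ to $v_h(x)$ at the vertices of $\mathcal T_h$. The result extends $v_h$. Summing the last inequality bounds its $H^1(\mathbb R^n)$ norm by $C\|v_h\|_{H^1(\Omega_h)}$. ∎

It suffices to know the numbers $\sigma(E_j)$ with relative error $O(h)$, since then $\eta_h\le Ch$.

### 5.2. Inscribed polygons

Let $n=2$, and let $\Gamma$ be connected and parametrized by arc length. Divide it into arcs of length $\simeq h$, and let $\Gamma_h$ consist of their chords. We call this a *family of inscribed polygons*.

In each chart, $\Gamma_h$ is the graph of a linear interpolant. So the $\Omega_h$ are uniformly Lipschitz and (H2) holds. Their sides have length $\simeq h$, their angles are bounded below, and nonadjacent sides are at least $ch$ apart. Standard mesh generation [2] therefore supplies triangulations satisfying (H1), and we take any such triangulations. If a chord is split into several mesh edges, we split its arc into cells in the same proportions.

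We use the standard method. On each arc, $w_h$ is then the ratio of chord length to arc length. Hence $c\le w_h\le1$ and

$$\|1-w_h\|_{L^1(\Gamma)}=|\Gamma|-|\Gamma_h|=:\Delta_h\to0. \tag{5.1}$$

Thus (H3) and (H4) hold.

THEOREM 5.2. *For every family of inscribed polygons, $\mathcal E_h\le C(h+\Delta_h)$. If $\partial_\nu\bar y$ and $\partial_\nu\bar\varphi$ have no common zero on $\Gamma$, then*

$$\mathcal E_h+h\simeq h+\Delta_h.$$

*For problem (E), $\|\bar u-\bar u_h\|_{L^2(\Gamma)}+h\simeq h+\Delta_h$.*

*Proof.* On a curve, $L^1(\Gamma)\subset H^{-1}(\Gamma)$. Since $\partial_\nu\bar X$ is bounded, (5.1) gives $\eta_h\le C\Delta_h$. If $\partial_\nu\bar X$ has no zero, then $\chi=\partial_\nu\bar X/|\partial_\nu\bar X|^2$ belongs to $H^1(\Gamma)^2$ by Theorem 3.1, and

$$\Delta_h=\int_\Gamma(1-w_h)\,\partial_\nu\bar X\cdot\chi\,d\sigma\le C\eta_h.$$

In the same way $\|w_h-1\|_{H^{-1}(\Gamma)}\simeq\Delta_h$. Apply (4.15) and (4.17). ∎

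Let $\omega(t)=\|\nu(\cdot+t)-\nu\|_{L^2(\Gamma)}$. For $0<r<1$, the statement $\nu\in B^r_{2,\infty}(\Gamma)$ means that $\omega(t)\le C|t|^r$.

THEOREM 5.3. *Let $\Omega$ be a bounded plane Lipschitz domain with connected boundary, and let $0<s\le1$. The following are equivalent.*

1. *The normal $\nu$ belongs to $B^{s/2}_{2,\infty}(\Gamma)$.*
2. *The standard method satisfies $\|\bar u-\bar u_h\|_{L^2(\Gamma)}=O(h^s)$ for all data satisfying (A1)–(A3), all $\bar u$ satisfying (3.3), and all families of inscribed polygons.*
3. *This estimate holds for problem (E) and all families of inscribed polygons.*

*Proof.* On an arc $I$ of length $\ell$ and chord length $c$, the mean $\nu_I$ of $\nu$ has modulus $c/\ell$. Thus

$$\frac1{2\ell}\int_I\int_I|\nu(t)-\nu(t')|^2dt\,dt'=\int_I|\nu-\nu_I|^2dt=(\ell-c)\Big(1+\frac c\ell\Big). \tag{5.2}$$

The sum of these numbers over all arcs lies between $\Delta_h$ and $2\Delta_h$. It follows that $\Delta_h\le Ch^{-1}\int_0^{Ch}\omega(t)^2dt$. So 1 implies 2 by Theorem 5.2. Clearly 2 implies 3.

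Assume 3. For $h=|\Gamma|/N$, consider the partitions into $N$ equal arcs. The average of the sum of (5.2) over all shifts of the partition equals

$$\frac1h\int_0^h\Big(1-\frac th\Big)\omega(t)^2dt.$$

For each $N$, choose a shift for which the sum is at least this average. For the resulting family, Theorem 5.2 gives $\Delta_h\le Ch^s$. Hence $h^{-1}\int_0^{h/2}\omega^2dt\le Ch^s$.

The function $\omega$ is even and satisfies $\omega(t)\le\omega(t')+\omega(t-t')$. Averaging over $t'\in[0,h/2]$ yields $\omega(t)^2\le Ch^s$ for $0\le t\le h/2$. This holds for all large $N$, which proves 1. ∎

Functions of bounded variation belong to $B^{1/2}_{2,\infty}(\Gamma)$, and so do piecewise $C^{0,1/2}$ functions. First order therefore holds in all bounded convex plane domains, and for all Lipschitz curves that are piecewise $C^{1,1/2}$. The exponent $1/2$ cannot be lowered.

THEOREM 5.4. *Apply the standard method to problem (E).*

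1. *For each $\gamma\in(0,1/2)$ there is a $C^{1,\gamma}$ domain in which $\|\bar u-\bar u_h\|_{L^2(\Gamma)}\simeq h^{2\gamma}$ for every family of inscribed polygons.*
2. *For each positive function $\epsilon(h)$ tending to zero with $h$, there is a $C^1$ domain in which $\|\bar u-\bar u_h\|_{L^2(\Gamma)}/\epsilon(h)\to\infty$ for every family of inscribed polygons.*

*Proof.* Let $\Gamma$ consist of the graph over $[0,1]$ of a function $\phi$ with

$$\phi'(t)=\sum_{i\ge1}2^{-i}\cos\lambda_it,\qquad\lambda_{i+1}\ge4\lambda_i>0,$$

closed up by a smooth arc with matching tangents. Then $\Gamma$ is $C^1$.

Fix $\chi\in C_c^\infty(0,1)$ with integral 1. For an interval $I$, let $\chi_I$ be its composition with the increasing affine map of $I$ onto $(0,1)$. Suppose that $\lambda_k|I|\ge K\ge1$. The function $\vartheta=\lambda_k^{-1}(\chi_I\sin\lambda_kt)'$ has mean zero and is bounded by a constant depending only on $\chi$. Termwise integration by parts gives

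$$\frac1{|I|}\int_I\phi'\vartheta\,dt=\sum_i2^{-i}\frac{\lambda_i}{\lambda_k}\cdot\frac1{|I|}\int_I\chi_I\sin\lambda_it\,\sin\lambda_kt\,dt.$$

The mean on the right is $1/2$ for $i=k$ and $0$ otherwise, up to an error $O\big((\max\{\lambda_i,\lambda_k\}|I|)^{-1}\big)$. Since $\lambda_i/\lambda_k\le4^{i-k}$ for $i\le k$, the sum equals $2^{-k}(\frac12+O(1/K))$. For $K$ large, it follows that

$$\inf_{m\in\mathbb R}\int_I|\phi'-m|^2dt\ge c\,4^{-k}|I|.$$

On bounded sets of slopes, the normal is a bi-Lipschitz function of the slope. Summing (5.2) over the arcs contained in the graph therefore gives

$$\Delta_h\ge c\,4^{-k}\qquad\text{whenever }\lambda_kh\ge K', \tag{5.3}$$

where $c$ and $K'$ may depend on the family but not on $h$ or $k$.

For assertion 1 take $\lambda_i=2^{i/\gamma}$. Then $\phi'$ is a Weierstrass function of class $C^{0,\gamma}$, so (5.2) gives $\Delta_h\le Ch^{2\gamma}$. The least $k$ allowed in (5.3) gives $\Delta_h\ge ch^{2\gamma}$.

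For assertion 2 choose $\lambda_k$ so large that $\epsilon(h)+h\le8^{-k}$ for all $h\le k/\lambda_k$. Given a small $h$, let $k$ be the largest index with $h\le k/\lambda_k$. Then $k\to\infty$ as $h\to0$, and $\lambda_{k+1}h>k+1\ge K'$. By (5.3), $\Delta_h\ge c\,2^k(\epsilon(h)+h)$.

In both cases $h=o(\Delta_h)$, and Theorem 5.2 completes the proof. ∎

In the same domains and on the same meshes, replacing chord lengths by arc lengths in the boundary integrals gives order $h$, by Theorem 5.1.

### 5.3. Inscribed polyhedra

Let $n=3$, and use the standard method under (H1) and (H3). Suppose that the vertices of $\Gamma_h$ lie on $\Gamma$. Suppose also that, in each chart of a fixed finite atlas, $\Gamma$ and $\Gamma_h$ are the graphs of functions $\phi$ and $\phi_h$ with uniformly bounded Lipschitz constants. Then (H2) holds, and $\phi_h$ interpolates $\phi$ on a shape regular plane mesh of size $\simeq h$.

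THEOREM 5.5. *In this setting, suppose that in every chart $\nabla^2\phi$ is a measure with*

$$|\nabla^2\phi|(B_r)\le Cr\quad\text{for all discs }B_r. \tag{5.4}$$

*Then (H4) holds and $\mathcal E_h\le Ch$. This applies in particular when $\Omega$ is convex. If instead $\Gamma$ is $C^{1,\gamma}$ with $0<\gamma\le1$, then (H4) holds and $\mathcal E_h\le C(h+h^{2\gamma})$.*

*Proof.* Let $\epsilon_h=h$ in the first case and $\epsilon_h=h+h^{2\gamma}$ in the second. It suffices to prove

$$\Big|\int_\Gamma(w_h-1)\psi\,d\sigma\Big|\le C\epsilon_h\|\psi\|_{W^{1,1}(\Gamma)}. \tag{5.5}$$

Indeed, this implies (H4). It also gives $\eta_h\le C\epsilon_h$, because by Theorem 3.1 multiplication by $\partial_\nu\bar y$ or $\partial_\nu\bar\varphi$ maps $H^1(\Gamma)$ boundedly into $W^{1,1}(\Gamma)$.

By a partition of unity, we may assume that $\psi$ is supported in a fixed compact part of one chart. Put $W(\xi)=(1+|\xi|^2)^{1/2}$. Project $w_h\sigma|_{E_j}$ and the surface measure of $F_j$ to the plane. The two projections have the same mass and bounded densities, and they lie in one disc of radius $Ch$. The $L^1$ Poincaré inequality on these discs gives

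$$\int_\Gamma(w_h-1)\psi\,d\sigma=\int\big(W(\nabla\phi_h)-W(\nabla\phi)\big)\psi\,dx'+O\big(h\|\nabla\psi\|_{L^1}\big).$$

Let $e=\phi_h-\phi$, and assume (5.4). In the plane, $W^{2,1}$ embeds in the continuous functions. The Bramble–Hilbert lemma and mollification thus bound the integral of $|\nabla e|$ over a triangle by $Ch|\nabla^2\phi|(B)$, where $B$ is a surrounding disc of radius $Ch$. Therefore

$$\int_{B_r}|\nabla e|\,dx'\le Chr\qquad\text{for }r\ge h.$$

The same bound holds for $r<h$, since $\nabla e$ is bounded. By the theorem of Meyers and Ziemer [18], a positive measure $\mathfrak m$ on $\mathbb R^2$ with $\mathfrak m(B_r)\le Mr$ for all discs satisfies $\int|\psi|\,d\mathfrak m\le CM\|\nabla\psi\|_{L^1}$ for compactly supported $\psi$. As $W$ is Lipschitz, (5.5) follows.

If $\Omega$ is convex, $\nabla^2\phi$ is semidefinite, so its total variation is controlled by the one-signed measure $\Delta\phi$. Testing $\Delta\phi$ with a cutoff on $B_{2r}$ and using the Lipschitz bound gives (5.4), after shrinking the charts slightly.

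In the $C^{1,\gamma}$ case, $|e|\le Ch^{1+\gamma}$ and $|\nabla e|\le Ch^\gamma$. Let $V_h$ be the mollification of $V=(\nabla W)(\nabla\phi)$ at scale $h$. Then $|V-V_h|\le Ch^\gamma$ and $|\nabla V_h|\le Ch^{\gamma-1}$. Taylor's formula gives

$$W(\nabla\phi_h)-W(\nabla\phi)=V\cdot\nabla e+O(h^{2\gamma})=\operatorname{div}(eV_h)+O(h^{2\gamma}).$$

An integration by parts proves (5.5). ∎

Condition (5.4) also holds if each $\phi$ is piecewise $C^{1,1}$, with the pieces separated by finitely many Lipschitz graphs. The mesh need not follow the edges of $\Gamma$.

## REFERENCES

[1] T. Apel, J. Pfefferer, and A. Rösch, *Finite element error estimates for Neumann boundary control problems on graded meshes*, Comput. Optim. Appl., 52 (2012), pp. 3–28.

[2] M. Bern, D. Eppstein, and J. Gilbert, *Provably good mesh generation*, J. Comput. System Sci., 48 (1994), pp. 384–409.

[3] C. J. Bishop, *Weil–Petersson curves, β-numbers, and minimal surfaces*, Ann. of Math., 202 (2025).

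[4] D. Boffi and L. Gastaldi, *Finite element approximation on piecewise smooth domains*, arXiv:2610.31822, 2026.

[5] E. Casas and M. Mateos, *Error estimates for the numerical approximation of Neumann control problems*, Comput. Optim. Appl., 39 (2008), pp. 265–295.

[6] E. Casas, M. Mateos, and F. Tröltzsch, *Error estimates for the numerical approximation of boundary semilinear elliptic control problems*, Preprint 2003/21, TU Berlin; Comput. Optim. Appl., 31 (2005), pp. 193–219.

[7] E. Casas and J. Sokolowski, *Approximation of boundary control problems on curved domains*, SIAM J. Control Optim., 48 (2010), pp. 3746–3780.

[8] E. Casas and F. Tröltzsch, *Second order analysis for optimal control problems: improving results expected from abstract theory*, SIAM J. Optim., 22 (2012), pp. 261–279.

[9] B. E. J. Dahlberg, *Weighted norm inequalities for the Lusin area integral and the nontangential maximal functions for functions harmonic in a Lipschitz domain*, Studia Math., 67 (1980), pp. 297–314.

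[10] E. N. Dancer and D. Daners, *Domain perturbation for elliptic equations subject to Robin boundary conditions*, J. Differential Equations, 138 (1997), pp. 86–132.

[11] J. Geng, *$W^{1,p}$ estimates for elliptic problems with Neumann boundary conditions in Lipschitz domains*, Adv. Math., 229 (2012), pp. 2427–2448.

[12] M. Hinze and U. Matthes, *A note on variational discretization of elliptic Neumann boundary control*, Control Cybernet., 38 (2009), pp. 577–591.

[13] D. Jerison and C. Kenig, *The Neumann problem on Lipschitz domains*, Bull. Amer. Math. Soc., 4 (1981), pp. 203–207.

[14] D. Jerison and C. Kenig, *The inhomogeneous Dirichlet problem in Lipschitz domains*, J. Funct. Anal., 130 (1995), pp. 161–219.

[15] C. Kenig, F. Lin, and Z. Shen, *Convergence rates in $L^2$ for elliptic homogenization problems*, Arch. Ration. Mech. Anal., 203 (2012), pp. 1009–1036.

[16] K. Krumbiegel and J. Pfefferer, *Superconvergence for Neumann boundary control problems governed by semilinear elliptic equations*, Comput. Optim. Appl., 61 (2015), pp. 373–408.

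[17] W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, Cambridge, 2000.

[18] N. G. Meyers and W. P. Ziemer, *Integral inequalities of Poincaré and Wirtinger type for BV functions*, Amer. J. Math., 99 (1977), pp. 1345–1360.

[19] J. Pfefferer and B. Vexler, *Numerical analysis for Neumann optimal control problems on convex polyhedral domains*, arXiv:2409.10736, 2024.

[20] J. Pfefferer and M. Winkler, *Finite element error estimates for normal derivatives on boundary concentrated meshes*, SIAM J. Numer. Anal., 57 (2019), pp. 2043–2073.

[21] F. Tröltzsch, *Optimal Control of Partial Differential Equations*, American Mathematical Society, Providence, 2010.

[22] G. Verchota, *Layer potentials and regularity for the Dirichlet problem for Laplace's equation in Lipschitz domains*, J. Funct. Anal., 59 (1984), pp. 572–611.
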